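\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\hat{\mathcal{R}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bg}{\bar\gamma}

\title{\bf Minimax Rates for Representation Retrieval Learning under Every Integrativeness Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
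Heterogeneous data sources often share only part of their predictive structure. Representation Retrieval ($R^2$) learning, proposed by Xu and Qu, models this by letting each of $S$ sources, with $n$ observations apiece, combine elements of a learned dictionary of $D$ representers. Their excess risk bound involves the \emph{integrativeness} of a representer, which is the number of sources using it. We determine the minimax estimation error of this framework up to universal constants, for all $n,S,D$, all representer complexities and every profile of integrativeness levels. The result covers Lipschitz losses and strongly convex losses, and in each case one estimator attains the rate for all profiles simultaneously. Relative to the original bound, the factor $D$ in the cost of learning the dictionary becomes at most $\sqrt{\min(D,S)}$. In the cost of retrieval, $\log D$ is replaced by an entropy of the profile, which can stay bounded as the dictionary grows. Under strong convexity the retrieval cost also improves from order $n^{-1/2}$ to $n^{-1}$, without incoherence, task diversity or correct specification.
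\end{abstract}

\section{Introduction}
\label{sec:intro}

Prediction from multiple hospitals, cohorts or assays requires a decision about what the sources have in common. A single shared representation may be too restrictive, whereas separate models discard useful information. \citet{xu2025} proposed $R^2$ learning as an intermediate approach. A dictionary of nonlinear \emph{representers} is fitted to all the data, and each source retrieves some of them through its own $\ell_1$-constrained linear \emph{learner}.

The main theorem of that paper bounds the estimation error by a cost of learning the dictionary plus a cost of retrieval. Three questions remain. First, the dictionary cost is a supremum over all admissible learners, so it does not decrease when the best learners have a favorable sharing pattern. Can an estimator adapt to that pattern? Second, the retrieval cost $\sqrt{\log(2D)/n}$ does not involve integrativeness. Is a widely used representer easier to retrieve than a rare one? Third, the method is trained with least squares, but the analysis makes no use of curvature. How much does curvature help?

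In this work, we answer these questions with matching upper and lower bounds. Roughly speaking, a representer of complexity $C_d$ used by $k$ sources costs each of them $\sqrt{C_d/(nk)}$ to learn. It costs each of them $\sqrt{\log(eS/k)/n}$ to retrieve under the absolute loss, and $\log(eS/k)/n$ under the squared loss. Theorem~\ref{thm:minimax} shows that the minimax rate is obtained by maximizing these costs over the allocations permitted by the integrativeness levels and the $\ell_1$ constraints. No logarithmic factor separates the two bounds.

Moreover, the upper bounds are oracle inequalities with leading constant one, and the estimators need no knowledge of the sharing pattern. The main technical step is Lemma~\ref{lem:offset}. It gives a fast rate for the learners uniformly over dictionaries about which only a Rademacher complexity bound is known.

\subsection{Related works}

Multi-task learning with a learned dictionary is the closest line of work. For linear representers, \citet{maurer2013,maurer2014} obtain a dictionary cost of order $\sqrt{D/(nS)}$ and a retrieval cost of order $\sqrt{\log(2D)/n}$. Their bounds include covariance factors that can be small for favorable designs, a refinement we do not pursue. The second paper also obtains a weaker dependence on $D$ under the strong sharing constraint $\sum_d\max_s|\beta_d^{(s)}|\le1$. For tasks that select one nonlinear module per layer, \citet{li2023pathways} obtain, up to logarithms, the square root of the number of modules in use, and pay for the logarithm of the number of pathways. They also report refinements involving the number of tasks per module. Thus a square-root dependence on $D$ has clear precedents. Our contribution is the exact rate for an arbitrary profile, adaptation to that profile, and the fast retrieval rate. Fully shared representations are studied by \citet{maurer2016}, \citet{watkins2023} and, for subspace estimation, \citet{cai2026}.

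When the dictionary is known, the problem becomes structured sparse regression. Optimal rates for one source are given by \citet{tsybakov2003} and \citet{rigollet2011}, where the interplay of $\ell_0$ and $\ell_1$ costs already appears. Simultaneous sparsity across and within groups is treated by \citet{cai2022} and \citet{li2023slope}, and a related multi-task model by \citet{li2026}. Our penalties use the sorted $\ell_1$ norm of \citet{bogdan2015} with weights as in \citet{bellec2018}; \citet{li2023slope} use sorted norms for double sparsity. In contrast to these works, our design depends on unknown nonlinear representers.

Fast rates for non-convex classes under misspecification are obtained by two-step aggregation, beginning with the star algorithm of \citet{audibert2007}. Our second estimator is a penalized midpoint version of this idea. Its reduction to an offset process follows \citet{liang2015}, \citet{vijaykumar2021} and \citet{kanade2022}. What we add is the bound on that process for the $R^2$ class.

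\subsection{Organization}

Section~\ref{sec:prelim} describes the model and recalls the existing bound. Section~\ref{sec:method} defines the penalties and estimators. Section~\ref{sec:theory} states and interprets the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}
\label{sec:prelim}

Write $[p]=\{1,\dots,p\}$ and $N=nS$. Source $s\in[S]$ provides $n$ observations $(x_i^{(s)},y_i^{(s)})$ from an arbitrary distribution $\mu^{(s)}$, and all $N$ observations are independent. A dictionary is $\Theta=(\theta_1,\dots,\theta_D)\in\cG=\cG_1\times\dots\times\cG_D$, where $\cG_d$ is a class of functions from $\mathcal X$ to $[-B,B]$. The learners form a matrix $\beta\in\R^{D\times S}$ with columns $\beta^{(s)}$ and rows $\beta_d$. Let
\[
\cH=\Big\{\beta:\max_s\|\beta^{(s)}\|_1\le\alpha\Big\},\qquad
f^{(s)}_{\Theta,\beta}=\sum_{d=1}^D\beta_d^{(s)}\theta_d,\qquad
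\gamma_d(\beta)=\|\beta_d\|_0 .
\]
The count $\gamma_d(\beta)$ is the integrativeness of the $d$th representer. For $f=(f^{(1)},\dots,f^{(S)})$ and an $L$-Lipschitz loss $\ell$, the population and empirical risks are
\[
\cR(f)=\frac1S\sum_s\E_{\mu^{(s)}}\ell\{y,f^{(s)}(x)\},\qquad
\hR(f)=\frac1N\sum_{s,i}\ell\{y_i^{(s)},f^{(s)}(x_i^{(s)})\}.
\]
We abbreviate $\cR(f_{\Theta,\beta})$ to $\cR(\Theta,\beta)$, and likewise for $\hR$. Inside $\langle\cdot,\cdot\rangle$ and the Euclidean norm $\|\cdot\|$, a predictor $f$ stands for the vector $(f^{(s)}(x_i^{(s)}))_{s,i}\in\R^N$. We assume that suprema are measurable and that the minimizers we use exist.

The complexity of $\cG_d$ is a number $C_d>0$ such that, for independent Rademacher signs $\sigma_i$,
\begin{equation}
\label{eq:rad}
\E\sup_{\theta\in\cG_d}\frac1m\sum_{i=1}^m\sigma_i\theta(x_i)\le\sqrt{\frac{C_d}{m}}
\qquad\text{for all }m\ge1\text{ and }x_1,\dots,x_m\in\mathcal X .
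\end{equation}

\subsection{The existing excess risk bound}

Put $C_\Theta=\max_dC_d$. Theorem 4.1 of \citet{xu2025} states that, with probability $1-\delta$, the risk of the empirical risk minimizer exceeds the smallest risk in the class by at most
\begin{equation}
\label{eq:old}
4L\alpha\sqrt{\frac{C_\Theta}{nS^2}}\sup_{\beta\in\cH}\sum_{d=1}^D\sqrt{\gamma_d(\beta)}
+4\alpha BL\sqrt{\frac{2\log(2D)}n}+B\sqrt{\frac{2\log(2/\delta)}{nS}} .
\end{equation}
The supremum equals $D\sqrt S$, since $\cH$ contains matrices with no zero entry. Their Corollary 4.1 imposes $\sum_d\sqrt{\tilde\gamma_d(\tau)}\le\eta$, where $\tilde\gamma_d(\tau)=\sum_s\min(1,|\beta_d^{(s)}|/\tau)$. It replaces the supremum by $\eta$, adds a term of order $L\tau D\sqrt{C_\Theta/(nS)}$, and leaves the retrieval cost unchanged.

From now on we take $\alpha=B=L=1$, except in Corollary~\ref{cor:erm} and its discussion. This loses no generality: replace $\theta,\beta,C_d,\ell(y,z)$ by $\theta/B$, $\beta/\alpha$, $C_d/B^2$ and $\ell(y,\alpha Bz)/(L\alpha B)$.

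\section{Methodology}
\label{sec:method}

\subsection{Sorted integration penalty}

For $z\in\R^p$, let $|z|_{(1)}\ge\dots\ge|z|_{(p)}$ be its ordered absolute entries, and define the norm
\[
\|z\|_*=\sum_{j=1}^p|z|_{(j)}\sqrt{\log(ep/j)} .
\]
With $\rho(\beta)=(\|\beta_1\|_2,\dots,\|\beta_D\|_2)$, set
\[
\Lambda(\beta)=\sum_d\sqrt{C_d}\,\|\beta_d\|_2,\qquad
\Omega(\beta)=\sum_d\|\beta_d\|_*+\|\rho(\beta)\|_*,\qquad
\cP_1(\beta)=\frac{\Lambda(\beta)+\Omega(\beta)}{S\sqrt n}.
\]
The norm $\Lambda$ accounts for learning the representers; note that $\|\beta_d\|_2\le\sqrt{\gamma_d(\beta)}$ on $\cH$. The norm $\Omega$ accounts for retrieval. Its first part sorts coefficients across sources, so each further source using a representer pays less than the previous one. Its second part accounts for choosing which representers are used at all. Our first estimator $\hat f_1$ is the predictor $f_{\Theta,\beta}$ given by
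\begin{equation}
\label{eq:est1}
\min_{\Theta\in\cG,\,\beta\in\cH}\ \hR(\Theta,\beta)+\lambda\cP_1(\beta).
\end{equation}

\subsection{Two-step learning for strongly convex losses}

With a curved loss, the cost of a large coefficient should not depend on its size. Let $h_p(k)=k\log(ep/k)$, with $h_p(0)=0$, and let $r(w)$ be the number of nonzero rows of $w$. Define
\[
\Xi(w)=\sum_dh_S\{\gamma_d(w)\}+h_D\{r(w)\},\qquad
\cP_2(\beta)=\frac{\Lambda(\beta)}{S\sqrt n}+\min_{\beta=v+w}\Big\{\frac{\Omega(v)}{S\sqrt n}+\frac{\Xi(w)}{nS}\Big\},
\]
where $v$ and $w$ range over matrices with disjoint supports. Let $\nu$ be the curvature of the loss, as in Assumption~\ref{as:2} below. We compute two predictors over $\cG\times\cH$:
\begin{align}
f^{\rm I}\ &\text{ minimizes }\ \hR(f_{\Theta,\beta})+\lambda\cP_2(\beta),\label{eq:step1}\\
f^{\rm II}\ &\text{ minimizes }\ \hR\Big(\frac{f^{\rm I}+f_{\Theta,\beta}}2\Big)+\frac\lambda2\cP_2(\beta)+\frac{\nu}{16N}\|f_{\Theta,\beta}-f^{\rm I}\|^2.\label{eq:step2}
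\end{align}
Our second estimator is $\hat f_2=(f^{\rm I}+f^{\rm II})/2$. It is an $R^2$ predictor with at most $2D$ representers and the same $\ell_1$ radius.

\section{Theoretical Results}
\label{sec:theory}

We first treat Lipschitz losses, then strongly convex losses, and finally show that both bounds are optimal. Throughout, $g$ is a standard Gaussian vector in $\R^N$, the symbols $K,K_0,K_1$ denote universal constants, and $\asymp$ denotes equality up to universal factors.

\begin{assumption}
\label{as:1}
\begin{enumerate}[label=(\alph*)]
\item For predictions in $[-1,1]$, the loss is bounded and each $\ell(y,\cdot)$ is $1$-Lipschitz.
\item Every representer takes values in $[-1,1]$.
\item Each $\cG_d$ satisfies \eqref{eq:rad}.
\end{enumerate}
\end{assumption}

\begin{remark}
Parts (a) and (b) follow from Assumption 4.1 of \citet{xu2025} after normalization. Part (c) makes their complexity constant explicit: it is the bound of their Lemma 4.1 for one source and one representer, with a constant that does not depend on the sample.
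\end{remark}

The first lemma controls the noise at each learner in terms of that learner's own sharing pattern.

\begin{lemma}
\label{lem:linear}
Under Assumption~\ref{as:1}, for any fixed covariates there is a random variable $U\ge1$ with $\E U\le2$ such that, for all $\Theta\in\cG$ and $\beta\in\R^{D\times S}$,
\[
n^{-1/2}\langle g,f_{\Theta,\beta}\rangle\le12\{\Lambda(\beta)+\Omega(\beta)\}+8\sqrt{\log U}\,\|\rho(\beta)\|_1 .
\]
\end{lemma}

\begin{theorem}
\label{thm:slow}
Suppose Assumption~\ref{as:1} holds, and fix $(\Theta^0,\beta^0)\in\cG\times\cH$. There is a random variable $Z$ with
\[
\E Z\le\frac{41}{S\sqrt n},\qquad
\Pr\Big\{Z>\frac{41}{S\sqrt n}+\sqrt{\frac{8\log(1/\delta)}{nS}}\Big\}\le\delta\quad(0<\delta<1),
\]
for which the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item If $\beta^0\in\cH'\subset\cH$ and $(\hat\Theta,\hat\beta)$ minimizes $\hR$ over $\cG\times\cH'$, then
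$\cR(\hat\Theta,\hat\beta)\le\cR(\Theta^0,\beta^0)+51\cP_1(\hat\beta)+Z$.
\item If $\lambda\ge51$, then $\cR(\hat f_1)\le\cR(\Theta^0,\beta^0)+\lambda\cP_1(\beta^0)+Z$.
\end{enumerate}
\end{theorem}

Part (b) depends only on the comparator. Part (a) concerns the estimators analyzed by \citet{xu2025}, including those with source-specific radii. For comparison, we restate it in the original units.

\begin{corollary}
\label{cor:erm}
In the setting of Theorem~\ref{thm:slow}(a), let $\hat D=\max\{1,\|\rho(\hat\beta)\|_1^2/(\alpha^2S)\}$. Then $\hat D\le\min(D,S)$, and with probability at least $1-\delta$,
\begin{align*}
\cR(\hat\Theta,\hat\beta)-\cR(\Theta^0,\beta^0)\le{}&51L\alpha\Big\{\sqrt{C_\Theta}+B\sqrt{\log(eD)}\Big\}\sqrt{\frac{\hat D}{nS}}\\
&+143L\alpha B\sqrt{\frac{\log(e\hat D)}n}+L\alpha B\sqrt{\frac{8\log(1/\delta)}{nS}} .
\end{align*}
If the loss takes values in $[0,B]$, the last term can be replaced by $B\sqrt{2\log(1/\delta)/(nS)}$.
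\end{corollary}

Up to constants, the factor $D$ in the first term of \eqref{eq:old} has become $\sqrt{\hat D}$, and the two terms containing $\log(eD)$ and $\log(e\hat D)$ never exceed its second term. Under the constraint $\sum_d\sqrt{\tilde\gamma_d(\tau)}\le\eta$ with $\tau\le\alpha$, we have $\|\beta_d\|_2^2\le\alpha^2\tilde\gamma_d(\tau)$ and hence $\hat D\le\max(1,\eta^2/S)$. The constraint therefore lowers the retrieval cost as well, and no term proportional to $\tau D$ is needed.

We next use curvature.

\begin{assumption}
\label{as:2}
For some $\nu>0$, all $y$ and all $z,z'\in[-1,1]$,
\[
\ell\{y,(z+z')/2\}\le\tfrac12\ell(y,z)+\tfrac12\ell(y,z')-\tfrac\nu8(z-z')^2 .
\]
\end{assumption}

The squared loss and the binary logistic loss satisfy this condition. Taking $z=-z'=1$ shows that $\nu\le2$ under Assumption~\ref{as:1}.

\begin{lemma}
\label{lem:offset}
Under Assumption~\ref{as:1}, for any fixed covariates and any $f^0\in\R^N$,
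\[
\E\exp\Big[\sup_{\Theta\in\cG,\ \beta\in\R^{D\times S}}\big\{\langle g,f_{\Theta,\beta}-f^0\rangle-\|f_{\Theta,\beta}-f^0\|^2-K_1N\cP_2(\beta)\big\}\Big]\le e^5 .
\]
\end{lemma}

The proof approximates each representer at a resolution determined by the coefficients of the sources that retrieve it. The coefficients themselves are handled by a projection, which avoids both a factor $\log n$ and any eigenvalue condition.

\begin{theorem}
\label{thm:fast}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold and $\lambda\ge1152K_1/\nu$. For any $(\Theta^0,\beta^0)\in\cG\times\cH$, with probability at least $1-\delta$,
\[
\cR(\hat f_2)\le\cR(\Theta^0,\beta^0)+\lambda\cP_2(\beta^0)+\frac{288\{5+\log(1/\delta)\}}{\nu nS}.
\]
The same bound holds for $\E\cR(\hat f_2)$ with $\log(1/\delta)$ omitted.
\end{theorem}

Suppose that $\beta^0$ uses $r$ representers in total and $\bar k=S^{-1}\sum_d\gamma_d(\beta^0)$ per source on average. Taking $v=0$ and using the concavity of $h_S$ gives
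\[
\cP_2(\beta^0)\le\sum_{d=1}^D\sqrt{\frac{C_d\,\gamma_d(\beta^0)}{nS^2}}+\frac{\bar k\log(eD/\bar k)}n+\frac{r\log(eD/r)}{nS}.
\]
The first term is the integrativeness term of \eqref{eq:old}, now evaluated at the comparator. For fixed $D$, the error that remains as $S\to\infty$ is of order $n^{-1}$, compared with $n^{-1/2}$ in \eqref{eq:old}.

We now turn to optimality. An \emph{integrativeness profile} is a vector $\bg\in[S]^D$, and
\[
\cH(\bg)=\{\beta\in\cH:\gamma_d(\beta)\le\bg_d\text{ for all }d\}.
\]
The profile limits how many sources use each representer, but does not say which ones. Take $y\in[-1,1]$. Let $q=1$ refer to the loss $|y-z|$, and $q=2$ to the loss $(y-z)^2/4$, for which $\nu=1/2$. Define
\[
\cM_q(\bg)=\sup_{\mathcal X,\,\cG}\ \inf_{\hat f}\ \sup_{\mu^{(1)},\dots,\mu^{(S)}}\Big\{\E\cR(\hat f)-\inf_{\cG\times\cH(\bg)}\cR(\Theta,\beta)\Big\}.
\]
The outer supremum is over classes satisfying Assumption~\ref{as:1} with the given $C_1,\dots,C_D$. The infimum is over all estimators, which may know $\cG$ and $\bg$ and need not have the $R^2$ form. For $0<k\le S$, put $\ve(k)=\min\{1,\sqrt{\log(eS/k)/n}\}$, and let
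\begin{align*}
\Psi_0(\bg)&=\max\Big\{\frac1S\sum_d\min\Big(m_d,\sqrt{\frac{C_dm_d}n}\Big):\ m_d\in\{0,\dots,\bg_d\},\ \sum_dm_d\le S\Big\},\\
\Psi_q(\bg)&=\sup\Big\{\frac1S\sum_dk_d\,\ve(k_d)^q:\ k_d\in(0,\bg_d],\ \sum_dk_d\,\ve(k_d)^{q-1}\le S\Big\},\qquad q=1,2 .
\end{align*}

\begin{theorem}
\label{thm:minimax}
For all $n,S,D\ge1$, all $C_1,\dots,C_D>0$, all $\bg\in[S]^D$ and $q\in\{1,2\}$,
\[
\cM_q(\bg)\asymp\Psi_0(\bg)+\Psi_q(\bg).
\]
The upper bound is attained for every $\bg$ by $\hat f_q$, with $\lambda=51$ for $q=1$ and $\lambda=1152K_1/\nu$ for $q=2$. It extends to all losses in Assumption~\ref{as:1} when $q=1$, and, with a factor $1/\nu$, to those that also satisfy Assumption~\ref{as:2} when $q=2$. The lower bound holds even if the Bayes predictor is required to be some $f_{\Theta,\beta}$ with $(\Theta,\beta)\in\cG\times\cH(\bg)$.
\end{theorem}

We illustrate the rate in two cases with $C_d=C$. If sharing is unrestricted, so that $\bg_d=S$ for all $d$, then balanced allocations and the Cauchy--Schwarz inequality give
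\[
\cM_1(\bg)\asymp\min\Big\{1,\ \sqrt{\frac{C\min(D,S)}{nS}}+\sqrt{\frac{\log(eD)}n}\Big\}.
\]
This is the optimal form of the first two terms of \eqref{eq:old}. Next, suppose that there is one common representer and $\lfloor\sqrt S\rfloor$ individual ones, so that $\bg=(S,1,\dots,1)$. Since $k\ve(k)^q$ is increasing, $\Psi_q\le n^{-q/2}\{1+\log(eS)/\sqrt S\}$. Also $\Psi_0\le2\sqrt{C/(nS)}$, and the common representer alone gives the matching lower bounds. Hence
\[
\cM_q(\bg)\asymp\min\Big\{1,\sqrt{\frac C{nS}}\Big\}+n^{-q/2}.
\]
Here any bound with retrieval cost $\sqrt{\log(2D)/n}$ becomes vacuous as $S\to\infty$ with $n$ fixed, whereas our estimators reach $n^{-1/2}$ and $n^{-1}$ without being told the structure.

\section{Discussion}
\label{sec:disc}

We have shown that integrativeness governs both the cost of learning a dictionary and the cost of retrieving from it, and we have determined both costs up to constants. Theorems~\ref{thm:slow} and~\ref{thm:fast} also cover the blockwise missing model of \citet{xu2025}. One stacks the modality-specific dictionaries, lets $\alpha$ bound the total $\ell_1$ norm of each source, and sets a representer to zero when its modality is absent. This preserves \eqref{eq:rad}.

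Several questions remain. First, the minimax rate is a worst case over classes with given complexities, and a particular class may allow a smaller dictionary cost. Second, $\hat f_2$ uses up to $2D$ representers, and we do not know whether $D$ suffice for the same guarantee under misspecification. Third, as in the original analysis, our results concern global minimizers of non-convex objectives. Computational guarantees and an empirical comparison with the Selective Integration Penalty of \citet{xu2025} are left for future work.

\appendix
\section{Proofs}
\label{app}

\subsection{Auxiliary results}

Besides McDiarmid's inequality, we use the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $Y$ is a $c$-Lipschitz function of $g$, then $\E e^{t(Y-\E Y)}\le e^{c^2t^2/2}$. Thus $\Pr(Y>\E Y+c\sqrt{2t})\le e^{-t}$, and $M$ such variables satisfy $\E\max_iY_i\le\max_i\E Y_i+c\sqrt{2\log M}$ \citep[Chapters 2 and 5]{boucheron2013}.
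\item (Sudakov) If the points of $T\subset\R^N$ are at mutual distance at least $c$, then $c\sqrt{\log|T|}\le K\,\E\sup_{t\in T}\langle g,t\rangle$ \citep[Theorem 3.18]{ledoux1991}.
\item For a standard Gaussian vector $G$ in a Euclidean space and a closed set $A$, we have $\E\exp\{\mathrm{dist}(G,A)^2/4\}\le1/\Pr(G\in A)$ \citep{maurey1991}.
\item (Contraction) Let $T\subset\R^2$ be bounded, $\Phi$ convex and nondecreasing, and $\varphi$ $c$-Lipschitz with $\varphi(0)=0$. For a Rademacher sign $\sigma$,
$\E\Phi[\sup_T\{t_1+\sigma\varphi(t_2)\}]\le\E\Phi[\sup_T\{t_1+c\sigma t_2\}]$
\citep[proof of Theorem 4.12]{ledoux1991}.
\end{enumerate}
On $[0,p]$, the function $h_p$ is increasing, concave and subadditive, and $h_p(k)\ge k$. Also $\binom pk\le e^{h_p(k)}$.

\begin{lemma}
For $z\in\R^p$, $0<\kappa\le p$ and $0\le k\le p$,
\begin{gather}
\sqrt{\log(ep)}\,\|z\|_2\le\|z\|_*\le\sqrt{\log(ep/\kappa)}\,\|z\|_1+\sqrt\kappa\,\|z\|_2,\label{eq:sorted}\\
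h_p(k)\le k\log(ep/\kappa)+\kappa.\label{eq:ent}
\end{gather}
\end{lemma}

\begin{proof}
The decreasing rearrangement of $|z|$ is a nonnegative combination of the indicator vectors $1_{[j]}$, and $\|\cdot\|_*$ is additive on such combinations. Since $\|1_{[j]}\|_*\ge\sqrt{jh_p(j)}\ge\sqrt{j\log(ep)}$, the triangle inequality gives the lower bound. For the upper bound, use $\sqrt{\log(ep/j)}\le\sqrt{\log(ep/\kappa)}+\sqrt{\log_+(\kappa/j)}$, the Cauchy--Schwarz inequality, and $\sum_j\log_+(\kappa/j)\le\int_0^\kappa\log(\kappa/x)\,dx=\kappa$. Finally, \eqref{eq:ent} is the inequality $k\log(\kappa/k)\le\kappa$.
\end{proof}

For $b\in\R^S$, write $b\otimes\theta=(b_s\theta(x_i^{(s)}))_{s,i}$, so that $f_{\Theta,\beta}=\sum_d\beta_d\otimes\theta_d$.

\begin{lemma}
\label{lem:weight}
For every $b\in\R^S$, $\ \E\sup_{\theta\in\cG_d}\langle g,b\otimes\theta\rangle\le\sqrt{nC_d}\,\|b\|_2$.
\end{lemma}

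\begin{proof}
Repeat each $x_i^{(s)}$ exactly $\lfloor Mb_s^2\rfloor$ times, and let $z_{s,i}$ be $M^{-1/2}$ times the sum of the signs attached to its copies. By \eqref{eq:rad}, $\E\sup_\theta\sum_{s,i}z_{s,i}\theta(x_i^{(s)})\le\sqrt{nC_d}\|b\|_2$. As $M\to\infty$, the vector $z$ converges in law to $(b_sg_{s,i})$ and has bounded second moments. The supremum is Lipschitz in $z$, so its expectation converges.
\end{proof}

The next lemma is the usual offset symmetrization, written for non-identically distributed observations.

\begin{lemma}
\label{lem:sym}
Let $f^0$ and $f_t$, $t\in T$, be predictors with values in $[-1,1]$. Let $p:T\to\R$ be bounded and $\kappa\ge0$. Put $\Delta_t=f_t-f^0$, $c=\sqrt{2\pi}(1+4\kappa)$ and
\[
Z=\sup_t\Big\{(\cR-\hR)(f_t)-(\cR-\hR)(f^0)-\frac{2\kappa}N\|\Delta_t\|^2-p(t)\Big\}.
\]
For every convex nondecreasing $\Phi$, with $g$ independent of the data,
\[
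\E\Phi(Z)\le\E\Phi\Big[\sup_t\Big\{\frac cN\langle g,\Delta_t\rangle-\frac{2\kappa}N\|\Delta_t\|^2-p(t)\Big\}\Big].
\]
\end{lemma}

\begin{proof}
Let $P$ and $P_N$ denote the source-averaged population and empirical means. With $\psi_t=\ell(y,f_t)-\ell(y,f^0)+\kappa\Delta_t^2$, we have
\[
Z=\sup_t\{(P-P_N)\psi_t-\kappa(P+P_N)\Delta_t^2-p(t)\}.
\]
By Jensen's inequality, replacing $P$ by the empirical mean $P_N'$ of an independent copy of the data can only increase $\E\Phi$. Exchanging an observation with its copy preserves the joint law and $(P_N'+P_N)\Delta_t^2$, so we may insert Rademacher signs in $(P_N'-P_N)\psi_t$. Separating the two samples and using convexity gives
\[
\E\Phi(Z)\le\E\Phi\Big[\sup_t\Big\{\frac2N\sum_{s,i}\sigma_{s,i}\psi_t^{(s)}(x_i^{(s)},y_i^{(s)})-2\kappa P_N\Delta_t^2-p(t)\Big\}\Big].
\]
At each observation, $\psi_t$ is a $(1+4\kappa)$-Lipschitz function of $\Delta_t$ that vanishes at zero. Apply (F4) to one coordinate at a time. Then take $\sigma=\mathrm{sign}(g)$, so that $\sigma=\sqrt{\pi/2}\,\E(g\mid\sigma)$, and apply Jensen's inequality again.
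\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}

Fix $d$, and let $G(\theta)\in\R^S$ have entries $n^{-1/2}\sum_ig_{s,i}\theta(x_i^{(s)})$. For a unit vector $u$, the variable $Y_u=\sup_{\theta\in\cG_d}\langle u,G(\theta)\rangle$ is $1$-Lipschitz in $g$. By Lemma~\ref{lem:weight}, $\E Y_u\le\sqrt{C_d}$.

For each $k$-element subset of $[S]$, choose a $1/2$-net of size at most $5^k$ of the unit vectors supported on it. Let $\mathcal N_k$ be the union of these nets. Then $|\mathcal N_k|e^{-4h_S(k)}\le(5e^{-3})^k\le2^{-k}$. By (F1) and a union bound,
\[
T_d=\max_{k\in[S]}\max_{u\in\mathcal N_k}\Big\{\tfrac12(Y_u-\sqrt{C_d})_+^2-4h_S(k)\Big\}_+
\]
satisfies $\Pr(T_d>t)\le e^{-t}$ for $t\ge0$. Put $A_d=2\sqrt{C_d}+2\sqrt{2T_d}$. For all $\theta\in\cG_d$ and $k\in[S]$,
\[
\Big(\sum_{j\le k}|G(\theta)|_{(j)}^2\Big)^{1/2}\le2\max_{u\in\mathcal N_k}Y_u\le A_d+6\sqrt{h_S(k)} .
\]
Let $k_0$ be the largest $k\in\{0,\dots,S\}$ with $6\sqrt{h_S(k)}\le A_d$. The $k_0$ largest entries of $|G(\theta)|$ have Euclidean norm at most $2A_d$. For $j>k_0$, the display with $k=j$ gives $|G(\theta)|_{(j)}\le12\sqrt{\log(eS/j)}$. By the rearrangement inequality,
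\begin{equation}
\label{eq:row}
\langle\beta_d,G(\theta)\rangle\le4(\sqrt{C_d}+\sqrt{2T_d})\|\beta_d\|_2+12\|\beta_d\|_* .
\end{equation}
Set $U=D^{-1}\sum_de^{T_d/2}$, so that $U\ge1$ and $\E U\le2$. The $j$th largest of the $T_d$ satisfies $je^{T_{(j)}/2}\le DU$. Hence $\sqrt{2T_{(j)}}\le2\sqrt{\log(D/j)}+2\sqrt{\log U}$, and
\[
\sum_d\sqrt{2T_d}\,\|\beta_d\|_2\le2\|\rho(\beta)\|_*+2\sqrt{\log U}\,\|\rho(\beta)\|_1.
\]
Summing \eqref{eq:row} over $d$ completes the proof. \qed

\medskip
We record two consequences. Since $\|\rho(\beta)\|_1\le\Omega(\beta)$ and $\E\sqrt{\log U}\le1$,
\begin{equation}
\label{eq:ratio}
\E\sup_{\Theta,\ \beta\ne0}\frac{\langle g,f_{\Theta,\beta}\rangle_+}{\sqrt n\{\Lambda(\beta)+\Omega(\beta)\}}\le20 .
\end{equation}
Next, $\sqrt{\log U}\le\sqrt{\log S}+U/S$. By \eqref{eq:sorted}, $\sqrt{\log S}\,\|\rho(\beta)\|_1\le\Omega(\beta)$, and on $\cH$ we have $\|\rho(\beta)\|_1\le S$. Therefore
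\begin{equation}
\label{eq:diff}
\E\sup_{\cG\times\cH}\big[n^{-1/2}\langle g,f_{\Theta,\beta}\rangle-20\{\Lambda(\beta)+\Omega(\beta)\}\big]\le8\E U\le16 .
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:slow} and Corollary~\ref{cor:erm}}

Take $Z$ from Lemma~\ref{lem:sym} with $T=\cG\times\cH$, $f^0=f_{\Theta^0,\beta^0}$, $\kappa=0$ and $p=51\cP_1$. Since $\E\langle g,f^0\rangle=0$, $20\sqrt{2\pi}<51$ and $16\sqrt{2\pi}<41$, inequality \eqref{eq:diff} gives $\E Z\le41/(S\sqrt n)$. Changing one observation changes $Z$ by at most $4/N$, so McDiarmid's inequality gives the tail bound. For all $(\Theta,\beta)\in\cG\times\cH$,
\[
\cR(\Theta,\beta)-\cR(f^0)\le\hR(\Theta,\beta)-\hR(f^0)+51\cP_1(\beta)+Z .
\]
Parts (a) and (b) now follow from the minimizing properties of the estimators.

For the corollary, work in normalized units. We have $\|\rho(\hat\beta)\|_1\le S$ and $\|\rho(\hat\beta)\|_2^2\le S$, so $\hat D\le\min(D,S)$. Since $\|\rho(\hat\beta)\|_1\le(S\hat D)^{1/2}$,
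\[
\Lambda(\hat\beta)+\|\rho(\hat\beta)\|_*\le\{\sqrt{C_\Theta}+\sqrt{\log(eD)}\}(S\hat D)^{1/2}.
\]
Applying \eqref{eq:sorted} to each row with $\kappa=S/\hat D$ gives $\sum_d\|\hat\beta_d\|_*\le2S\{\log(e\hat D)\}^{1/2}$. Substitute these bounds in part (a) and restore the units. For a loss in $[0,B]$, the bounded difference in the original units is at most $2B/N$, which gives the last statement. \qed

\subsection{Proof of Lemma~\ref{lem:offset}}

\emph{Step 1: adding a subspace.} Let $V\subset\R^N$ be a subspace. Suppose that vectors $u_t\in\R^N$ and numbers $p(t)>0$ are such that $W(x)=\sup_t\langle x,u_t\rangle_+/p(t)$ satisfies $\E W(g)\le1$. We claim that
\begin{equation}
\label{eq:subspace}
\E\exp\Big[\sup_{t,\ z\in V}\{\langle g,u_t+z\rangle-\|u_t+z\|^2-2p(t)\}\Big]\le2^{1+\dim(V)/2}.
\end{equation}
Let $\Pi$ and $Q$ be the orthogonal projections onto $V$ and $V^\perp$. By convexity, $\E W(Qg)\le\E W(g)\le1$. So $Qg$ lies in the closed set $A=\{x\in V^\perp:W(x)\le2\}$ with probability at least $1/2$. For any $x\in A$, completing squares gives
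\begin{align*}
\langle g,u_t+z\rangle-\|u_t+z\|^2
&\le\tfrac14\|\Pi g\|^2+\langle x,u_t\rangle+\langle Qg-x,Qu_t\rangle-\|Qu_t\|^2\\
&\le\tfrac14\|\Pi g\|^2+2p(t)+\tfrac14\|Qg-x\|^2 .
\end{align*}
Minimize over $x$. The vectors $\Pi g$ and $Qg$ are independent and $\E e^{\|\Pi g\|^2/4}=2^{\dim(V)/2}$, so (F3) proves \eqref{eq:subspace}.

\medskip\noindent
\emph{Step 2: cells for one representer.} Fix $d$. Choose a set $J\subset[S]$ of size $k\ge1$, an integer $j\ge1$, and positive integers $(a_s)_{s\in J}$ with $\sum_sa_s\le2k$. Given $J$, there are $\binom{2k}k\le4^k$ choices of $(a_s)$. Define $\bar b\in\R^S$ by
\[
\bar b_s=j\sqrt{\frac{a_s}{knC_d}}\quad(s\in J),\qquad\bar b_s=0\quad(s\notin J).
\]
Then $\sqrt{nC_d}\|\bar b\|_2\le\sqrt2j$. By Lemma~\ref{lem:weight} and (F2), $\cG_d$ contains a $\sqrt j$-net of size at most $e^{K_0j}$ for the pseudometric $\|\bar b\otimes(\theta-\theta')\|$. Fix such a net. Each of its points $\vartheta$ defines a \emph{cell}
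\[
\big\{(b,\theta)\in\R^S\times\cG_d:\ |b_s|\le\bar b_s\text{ for all }s,\ \ \|\bar b\otimes(\theta-\vartheta)\|\le\sqrt j\big\},
\]
indexed by $(J,j,(a_s),\vartheta)$. Every $(b,\theta)$ with $b\ne0$ belongs to a cell with
\begin{equation}
\label{eq:cell}
J=\mathrm{supp}(b),\qquad j=\big\lceil\sqrt{nC_d}\,\|b\|_2\big\rceil .
\end{equation}
Indeed, the integers $a_s=\lceil knC_db_s^2/j^2\rceil$, $s\in J$, sum to at most $2k$.

A linear function of $b$ is maximized over a cell at one of the $2^k$ sign changes of $\bar b$. For each of these, the supremum of $\langle g,b\otimes(\theta-\vartheta)\rangle$ over the admissible $\theta$ is $\sqrt j$-Lipschitz in $g$ and has mean at most $\sqrt2j$. By (F1),
\begin{equation}
\label{eq:cellwidth}
\E\sup_{\rm cell}\langle g,b\otimes(\theta-\vartheta)\rangle\le\sqrt2j+\sqrt{2jk\log2}\le3(j+k).
\end{equation}
This supremum is nonnegative, because $\theta=\vartheta$ is admissible.

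\medskip\noindent
\emph{Step 3: one configuration.} A \emph{configuration} $\omega$ consists of a set $I\subset[D]$ and one cell for each $d\in I$, with parameters $J_d,k_d,j_d,\vartheta_d$. Put
\[
m=\sum_{d\in I}(j_d+k_d),\qquad c(\omega)=\sum_{d\in I}\{j_d+h_S(k_d)\}+h_D(|I|),
\]
so that $m\le c(\omega)$. Call $(\Theta,v,w)$ \emph{compatible} with $\omega$ if $w_d=0$ for $d\notin I$ and $(w_d,\theta_d)$ lies in the $d$th cell for $d\in I$. The matrix $v$ is unrestricted. Let $F_\omega$ be the supremum, over compatible triples, of
\[
\langle g,f_{\Theta,v+w}-f^0\rangle-\|f_{\Theta,v+w}-f^0\|^2-80\sqrt n\{\Lambda(v)+\Omega(v)\}.
\]
Let $V$ be spanned by $f^0$ and the vectors $1_{\{s\}}\otimes\vartheta_d$ for $d\in I$ and $s\in J_d$. Then $\dim V\le1+m$. For a compatible triple $t$, the vector $f_{\Theta,v+w}-f^0$ differs by an element of $V$ from
\[
u_t=f_{\Theta,v}+\sum_{d\in I}w_d\otimes(\theta_d-\vartheta_d).
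\]
Take $p(t)=40\sqrt n\{\Lambda(v)+\Omega(v)\}+6m+1$. By \eqref{eq:ratio} and \eqref{eq:cellwidth}, $\E W(g)\le1/2+3m/(6m+1)\le1$. Step 1 yields
\begin{equation}
\label{eq:config}
\E e^{F_\omega}\le e^{12m+2}\,2^{(3+m)/2}\le e^{13c(\omega)+4}.
\end{equation}

\medskip\noindent
\emph{Step 4: summing over configurations.} For each $d$,
\[
\sum_{\rm cells}e^{-(K_0+4)\{j+h_S(k)\}}\le\sum_{j\ge1}e^{-4j}\sum_{k=1}^S4^ke^{-3h_S(k)}\le1 .
\]
Hence $\sum_\omega e^{-(K_0+4)c(\omega)}\le\sum_{r=0}^D\binom Dre^{-4h_D(r)}\le2$. Together with \eqref{eq:config}, this gives
\[
\E\exp\Big[\sup_\omega\{F_\omega-(K_0+17)c(\omega)\}\Big]\le2e^4\le e^5 .
\]
Given $(\Theta,\beta)$, take the split $\beta=v+w$ attaining the minimum in $\cP_2(\beta)$, and choose cells for the nonzero rows of $w$ by \eqref{eq:cell}. The resulting configuration satisfies
\[
c(\omega)\le\sqrt n\Lambda(w)+r(w)+\Xi(w)\le\sqrt n\Lambda(w)+2\Xi(w).
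\]
Since $\Lambda(v),\Lambda(w)\le\Lambda(\beta)$ and $N\cP_2(\beta)=\sqrt n\{\Lambda(\beta)+\Omega(v)\}+\Xi(w)$, the lemma follows with $K_1=2K_0+114$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}

Write $f^0=f_{\Theta^0,\beta^0}$, and let $\beta^{\rm I},\beta^{\rm II}$ be the learners from the two steps. Using \eqref{eq:step2}, then Assumption~\ref{as:2} and \eqref{eq:step1},
\begin{align*}
&\hR(\hat f_2)+\frac\lambda2\{\cP_2(\beta^{\rm I})+\cP_2(\beta^{\rm II})\}+\frac\nu{16N}\|f^{\rm II}-f^{\rm I}\|^2\\
&\qquad\le\hR\Big(\frac{f^{\rm I}+f^0}2\Big)+\frac\lambda2\{\cP_2(\beta^{\rm I})+\cP_2(\beta^0)\}+\frac\nu{16N}\|f^0-f^{\rm I}\|^2\\
&\qquad\le\hR(f^0)+\lambda\cP_2(\beta^0)-\frac\nu{16N}\|f^0-f^{\rm I}\|^2 .
\end{align*}
Also $\|\hat f_2-f^0\|^2\le2\|f^{\rm I}-f^0\|^2+2\|f^{\rm II}-f^{\rm I}\|^2$. Consequently
\[
\cR(\hat f_2)-\cR(f^0)\le\lambda\cP_2(\beta^0)+Z,
\]
where $Z$ is the variable of Lemma~\ref{lem:sym} for $t=(\Theta,\beta,\Theta',\beta')\in(\cG\times\cH)^2$ and
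\[
f_t=\tfrac12(f_{\Theta,\beta}+f_{\Theta',\beta'}),\qquad p(t)=\tfrac\lambda2\{\cP_2(\beta)+\cP_2(\beta')\},\qquad\kappa=\nu/64 .
\]
Since $\nu\le2$, the constant $c$ of that lemma lies in $[2,3]$. Put $a=2\kappa/c\le1$ and $\zeta=2\kappa N/c^2\ge\nu N/288$. The lemma with $\Phi(x)=e^{\zeta x}$ gives
\[
\E e^{\zeta Z}\le\E\exp\Big[\sup_t\{\langle g,af_t-af^0\rangle-\|af_t-af^0\|^2-\zeta p(t)\}\Big].
\]
Now $af_t$ is an $R^2$ predictor with the dictionary $(\Theta,\Theta')$ of size $2D$. Its learner $\bar\beta$ is obtained by stacking $a\beta/2$ and $a\beta'/2$. Let $\bar\cP_2$ be the penalty for this larger dictionary. Stack the optimal splits of $\beta$ and $\beta'$, and use subadditivity together with $\log(2eD/j)\le2\log(eD/j)$ for $j\le D$. This gives $\bar\cP_2(\bar\beta)\le2\{\cP_2(\beta)+\cP_2(\beta')\}$, so that
\[
\zeta p(t)\ge\frac{\nu\lambda}{1152}N\bar\cP_2(\bar\beta)\ge K_1N\bar\cP_2(\bar\beta).
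\]
Lemma~\ref{lem:offset}, applied conditionally on the covariates, yields $\E e^{\zeta Z}\le e^5$. The two claims follow from Markov's and Jensen's inequalities. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: upper bound}

We omit the argument $\bg$ of $\Psi_0$ and $\Psi_q$. Since $\ve\ge n^{-1/2}$, the feasible choice $k_d=\min(1,S/D)$ shows that
\begin{equation}
\label{eq:floor}
\Psi_q\ge\frac{\min(D,S)}{Sn^{q/2}} .
\end{equation}
This absorbs the expected remainders in Theorems~\ref{thm:slow} and~\ref{thm:fast}. With $\|\cdot\|_1$ denoting the entrywise norm of a matrix, $|\cR(\Theta,\beta)-\cR(\Theta,\beta^0)|\le\|\beta-\beta^0\|_1/S$. It therefore suffices to find, for each $\beta\in\cH(\bg)$, some $\beta^0\in\cH$ with
\begin{equation}
\label{eq:approx}
\|\beta-\beta^0\|_1/S+\cP_q(\beta^0)\le K(\Psi_0+\Psi_q).
\end{equation}

\emph{Step 1: the dictionary cost.} We use Maurey's sampling argument. Form a random matrix $X$ whose $s$th column is $\mathrm{sign}(\beta_d^{(s)})1_{\{d\}}$ with probability $|\beta_d^{(s)}|$, for $d\in[D]$, and is zero otherwise. Then $\E X=\beta$, and the counts $m_d=\gamma_d(X)$ are feasible for $\Psi_0$. Obtain $X'$ by setting to zero the rows with $m_d<\sqrt{C_dm_d/n}$, and let $\beta'=\E X'$. Then $|\beta'|\le|\beta|$ entrywise, and by convexity
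\[
\|\beta-\beta'\|_1+\Lambda(\beta')/\sqrt n\le\E\sum_d\min\big(m_d,\sqrt{C_dm_d/n}\big)\le S\Psi_0 .
\]
We will obtain $\beta^0$ by setting some rows of $\beta'$ to zero, which does not increase $\Lambda$.

\medskip\noindent
\emph{Step 2: a threshold for integrativeness.} Let $t$ be the largest number in $(0,S]$ for which $k_d=\min(\bg_d,t)$ is feasible for $\Psi_q$. Put $M=\sum_dk_d$ and $\tau=\ve(t)^{q-1}$. Since $\ve$ is nonincreasing and at least $n^{-1/2}$,
\begin{equation}
\label{eq:M}
M\tau\le S,\qquad M\le n^{q/2}S\Psi_q .
\end{equation}
Call row $d$ \emph{heavy} if $\bg_d>t$, and \emph{light} otherwise.

\medskip\noindent
\emph{Step 3: heavy rows.} If there are none, set $v=w=0$. Otherwise $t<S$, so by continuity $\sum_dk_d\ve(k_d)^{q-1}=S$, and therefore $\Psi_q\ge\ve(t)$. If $\ve(t)=1$, then $\beta^0=0$ satisfies \eqref{eq:approx}. So assume $\ve(t)<1$, and put $u=\log(eS/t)=n\ve(t)^2\ge1$.

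Split the heavy rows of $\beta'$ as $v+w$, where $v$ contains the entries of absolute value at most $\tau$. Then $\|v\|_1\le S$ and $\|\rho(v)\|_2^2\le\tau S$, and there are at most $M/t$ heavy rows. Apply \eqref{eq:sorted} to each heavy row of $v$ with $\kappa=t$. Apply it also to $\rho(v)$ with $\kappa=D\min(t,1)$, for which $\kappa\le M$ and $\log(eD/\kappa)\le u$. By the Cauchy--Schwarz inequality and \eqref{eq:M},
\[
\Omega(v)\le2\big(S\sqrt u+\sqrt{M\tau S}\big)\le4S\sqrt u\le4S\sqrt n\,\Psi_q .
\]
If $q=1$, then $\tau=1$ and $w=0$. If $q=2$, then $w$ has at most $S/\tau$ nonzero entries, and \eqref{eq:ent} with the same two choices of $\kappa$ gives
\[
\Xi(w)\le2(uS/\tau+M)\le4uS/\tau=4N\ve(t)\le4N\Psi_2 .
\]

\medskip\noindent
\emph{Step 4: light rows.} If there are none, set $b=0$. Otherwise $t\ge1$, so $D\le M$. Light rows have $k_d=\bg_d$. Set to zero those with $\ve(k_d)=1$; their total $\ell_1$ norm is at most $S\Psi_q$. Let $b$ consist of the remaining light rows of $\beta'$, for which $\log(eS/k_d)=n\ve(k_d)^2$.

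If $q=1$, then \eqref{eq:sorted} with $\kappa=k_d$ gives $\|b_d\|_*\le2\sqrt n\,k_d\ve(k_d)$. With $\kappa=D$ it gives $\|\rho(b)\|_*\le M+\sqrt{DM}\le2M$. Hence $\Omega(b)\le4S\sqrt n\,\Psi_1$. If $q=2$, then $\Xi(b)\le n\sum_dk_d\ve(k_d)^2+D\le2N\Psi_2$.

Finally, take $\beta^0=v+w+b$. For $q=1$, use $\Omega(\beta^0)\le\Omega(v)+\Omega(b)$. For $q=2$, use the split $v+(w+b)$ and $\Xi(w+b)\le\Xi(w)+\Xi(b)$. This proves \eqref{eq:approx}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: lower bound}

We use Assouad's method of comparing distributions that differ in one coordinate. Let $P_0,P_1$ be distributions, $0<\pi\le1/2$ and $u,v>0$. If $1+\chi^2(P_1\|P_0)\le v/(\pi u)$, then every event $A$ satisfies
\begin{equation}
\label{eq:test}
\pi uP_1(A^c)+(1-\pi)vP_0(A)\ge\pi u/2 .
\end{equation}
Indeed, with $x=P_1(A)$, the Cauchy--Schwarz inequality gives $P_0(A)\ge x^2\pi u/v$, and $1-x+x^2/2\ge1/2$. We also recall that $1+\chi^2$ is multiplicative over independent observations. Estimators may be assumed to take values in $[-1,1]$, because clipping does not increase either loss.

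\medskip\noindent
\emph{Part 1: the dictionary cost.} Let $(m_d)$ attain $\Psi_0$, and put $N_d=nm_d$ and $I=\{d:C_dN_d\ge1\}$. The indices outside $I$ contribute at most $\min(D,S)/N$ to $\Psi_0$, which is at most $\Psi_q$ by \eqref{eq:floor}. Take $\mathcal X=\mathbb N$, and $\cG_d=\{0\}$ for $d\notin I$. For $d\in I$, let
\[
p_d=\big\lfloor\min(N_d,\sqrt{C_dN_d})\big\rfloor\ge1,\qquad a_d=\tfrac14\sqrt{p_d/N_d},
\]
and let $\cG_d$ consist of all functions with values $\pm a_d$ on $[p_d]$ and $0$ elsewhere. On $m$ points its Rademacher average is at most $a_d\sqrt{p_d/m}$. Since $a_d^2p_d\le C_d$, condition \eqref{eq:rad} holds.

Assign disjoint groups of $m_d$ sources to the indices $d\in I$, and draw the $\theta_d$ independently and uniformly from $\cG_d$. In group $d$, let $x$ be uniform on $[p_d]$, and let $\varsigma\in\{-1,1\}$ have conditional mean $\theta_d(x)$. Set $y=a_d\varsigma$ if $q=1$, and $y=\varsigma$ if $q=2$. All other sources have $(x,y)=(1,0)$. The Bayes predictor is $\theta_d$ in group $d$ and zero elsewhere, so its learner lies in $\cH(\bg)$.

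Under either loss, a prediction $z$ with $z\theta_d(x)\le0$ has conditional excess risk at least $a_d^2/4$. Flipping one value of $\theta_d$ affects $N_d$ observations, and gives
\[
1+\chi^2=\Big\{1+\frac{4a_d^2}{p_d(1-a_d^2)}\Big\}^{N_d}\le e^{4/15}<2 .
\]
For each source in group $d$ and each $x\in[p_d]$, condition on all the other values and apply \eqref{eq:test} with $\pi=1/2$ and $u=v=a_d^2/4$. This yields
\begin{equation}
\label{eq:low1}
\cM_q\ge\sum_{d\in I}\frac{m_da_d^2}{16S}=\sum_{d\in I}\frac{p_d}{256N}\ge\frac{\Psi_0-\Psi_q}{512}.
\end{equation}

\medskip\noindent
\emph{Part 2: the retrieval cost.} In every source let $x$ be uniform on $\mathcal X=\{-1,1\}^D$, and let $\cG_d$ contain only the coordinate function $x_d$. Condition \eqref{eq:rad} holds because its left side is zero. Fix $(k_d)$ feasible for $\Psi_q$, and write
\[
\ve_d=\ve(k_d),\qquad\pi_d=\frac{k_d}{16S},\qquad b_d=\begin{cases}1,&q=1,\\ \ve_d/4,&q=2.\end{cases}
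\]
Draw independent $\xi_{ds}\sim\mathrm{Bernoulli}(\pi_d)$. Call row $d$ \emph{overloaded} if $\sum_s\xi_{ds}>\bg_d$, and column $s$ overloaded if $\sum_db_d\xi_{ds}>1/q$. Set $\beta_d^{(s)}=b_d\xi_{ds}$ if neither its row nor its column is overloaded, and $\beta_d^{(s)}=0$ otherwise. Then $\beta\in\cH(\bg)$ always. Let $f^{(s)}(x)=\sum_d\beta_d^{(s)}x_d$.

Let $E_{ds}$ be the event that neither row $d$ nor column $s$ would be overloaded if $\xi_{ds}$ were set to one. This event does not depend on $\xi_{ds}$. The row condition fails only if the other entries of the row sum to at least $\bg_d$. The column condition fails only if the load of the other entries is at least $1$ when $q=1$, or at least $1/4$ when $q=2$. By Markov's inequality and feasibility, each failure has probability at most $1/16$, so $\Pr(E_{ds})\ge7/8$. On $E_{ds}$, flipping $\xi_{ds}$ switches $\beta_d^{(s)}$ between $0$ and $b_d$ and changes no other entry of $\beta$.

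For an estimator $\hat f$, put $\hat b_{ds}=\E_x\{\hat f^{(s)}(x)x_d\}$ and $A_{ds}=\{\hat b_{ds}\ge b_d/2\}$. We now choose the responses so that $f^{(s)}$ is the Bayes predictor and the excess risk in source $s$ is at least
\begin{equation}
\label{eq:decomp}
\sum_d1_{E_{ds}}\big\{\xi_{ds}\,u_d\,1_{A_{ds}^c}+(1-\xi_{ds})\,v_d\,1_{A_{ds}}\big\}.
\end{equation}

For $q=2$, let $y\in\{-1,1\}$ have conditional mean $f^{(s)}(x)\in[-1/2,1/2]$. By Bessel's inequality the excess risk is at least $\frac14\sum_d(\hat b_{ds}-\beta_d^{(s)})^2$. Thus \eqref{eq:decomp} holds with $u_d=v_d=\ve_d^2/256$. On $E_{ds}$, changing $\xi_{ds}$ from $0$ to $1$ has $\chi^2$ divergence at most $4b_d^2/3\le\ve_d^2/3$ per observation of source $s$.

For $q=1$, each $f^{(s)}$ is either zero or a coordinate function. Let $y\in\{-1,0,1\}$ satisfy $\Pr(y=0\mid x)=c_0=1/(4\sqrt n)$. Let its conditional mean be $0$ if $f^{(s)}=0$, and $\ve_dx_d/2$ if $f^{(s)}=x_d$. For $|z|\le1$,
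\[
\E(|y-z|\mid x)=1-c_0+c_0|z|-z\,\E(y\mid x).
\]
If $f^{(s)}=0$, the excess risk is $c_0\E_x|\hat f^{(s)}|\ge c_0\sum_d\hat b_{ds}^2$. If $f^{(s)}=x_d$, then $|z|\ge zx_d$ shows that the excess risk is at least $(\ve_d/2-c_0)(1-\hat b_{ds})\ge\ve_d(1-\hat b_{ds})/4$. In both cases $f^{(s)}$ is the Bayes predictor. The event $E_{ds}$ forces $\xi_{d's}=0$ for all $d'\ne d$, so \eqref{eq:decomp} holds with $u_d=\ve_d/8$ and $v_d=1/(16\sqrt n)$. The $\chi^2$ divergence per observation is $\ve_d^2/\{4(1-c_0)\}\le\ve_d^2/3$.

In both cases, condition on all entries of $\xi$ other than $\xi_{ds}$, and suppose that $E_{ds}$ holds. Let $P_0,P_1$ be the laws of the data for $\xi_{ds}=0,1$. With $z_d=eS/k_d$, we have $n\ve_d^2\le\log z_d$, and so
\[
1+\chi^2(P_1\|P_0)\le e^{n\ve_d^2/3}\le z_d^{1/3}\le\frac{z_d}{\sqrt{\log z_d}}\le\frac{v_d}{\pi_du_d}.
\]
Applying \eqref{eq:test} to every term of \eqref{eq:decomp} gives
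\[
\cM_q\ge\frac1S\sum_{s,d}\frac78\cdot\frac{\pi_du_d}2\ge\frac7{2^{16}}\cdot\frac1S\sum_dk_d\ve_d^q .
\]
Taking the supremum over $(k_d)$ shows that $\cM_q\ge7\cdot2^{-16}\Psi_q$. Together with \eqref{eq:low1}, this proves $\Psi_0+\Psi_q\le K\cM_q$. \qed

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Audibert(2007)]{audibert2007}
Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. In \emph{Advances in Neural Information Processing Systems 20}.

\bibitem[Bellec et~al.(2018)]{bellec2018}
Bellec, P.~C., Lecu\'e, G., and Tsybakov, A.~B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Annals of Statistics}, 46.

\bibitem[Bogdan et~al.(2015)]{bogdan2015}
Bogdan, M., van den Berg, E., Sabatti, C., Su, W., and Cand\`es, E.~J. (2015). SLOPE---adaptive variable selection via convex optimization. \emph{Annals of Applied Statistics}, 9.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
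Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cai et~al.(2026)]{cai2026}
Cai, T., Chakraborty, A., and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

\bibitem[Cai et~al.(2022)]{cai2022}
Cai, T.~T., Zhang, A.~R., and Zhou, Y. (2022). Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Transactions on Information Theory}, 68.

\bibitem[Kanade et~al.(2022)]{kanade2022}
Kanade, V., Rebeschini, P., and Va\v{s}kevi\v{c}ius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Li and Li(2026)]{li2026}
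Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

\bibitem[Li and Oymak(2023)]{li2023pathways}
Li, Y. and Oymak, S. (2023). Provable pathways: learning multiple tasks over multiple paths. In \emph{AAAI}. arXiv:2303.04338.

\bibitem[Li et~al.(2023)]{li2023slope}
Li, Z., Zhang, Y., and Yin, J. (2023). Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption. arXiv:2308.09548.

\bibitem[Liang et~al.(2015)]{liang2015}
Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}. arXiv:1502.06134.

\bibitem[Maurer et~al.(2013)]{maurer2013}
Maurer, A., Pontil, M., and Romera-Paredes, B. (2013). Sparse coding for multitask and transfer learning. In \emph{ICML}. arXiv:1209.0738.

\bibitem[Maurer et~al.(2014)]{maurer2014}
Maurer, A., Pontil, M., and Romera-Paredes, B. (2014). An inequality with applications to structured sparsity and multitask dictionary learning. In \emph{COLT}. arXiv:1402.1864.

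\bibitem[Maurer et~al.(2016)]{maurer2016}
Maurer, A., Pontil, M., and Romera-Paredes, B. (2016). The benefit of multitask representation learning. \emph{Journal of Machine Learning Research}, 17.

\bibitem[Maurey(1991)]{maurey1991}
Maurey, B. (1991). Some deviation inequalities. \emph{Geometric and Functional Analysis}, 1, 188--197.

\bibitem[Rigollet and Tsybakov(2011)]{rigollet2011}
Rigollet, P. and Tsybakov, A.~B. (2011). Exponential screening and optimal rates of sparse estimation. \emph{Annals of Statistics}, 39.

\bibitem[Tsybakov(2003)]{tsybakov2003}
Tsybakov, A.~B. (2003). Optimal rates of aggregation. In \emph{COLT}.

\bibitem[Vijaykumar(2021)]{vijaykumar2021}
Vijaykumar, S. (2021). Localization, convexity, and star aggregation. arXiv:2105.08866.

\bibitem[Watkins et~al.(2023)]{watkins2023}
Watkins, A., Ullah, E., Nguyen-Tang, T., and Arora, R. (2023). Optimistic rates for multi-task representation learning. In \emph{Advances in Neural Information Processing Systems 36}.

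\bibitem[Xu and Qu(2025)]{xu2025}
Xu, Q. and Qu, A. (2025). Representation retrieval learning for heterogeneous data integration. arXiv:2503.09494.

\end{thebibliography}
}
\end{document}
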